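# A Short Convergence Proof for the Stochastic Fixed Point Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Iiduka's theorem that the stochastic fixed point optimization algorithm for classifier ensembles converges in probability whenever its step sizes tend to zero and have a divergent sum. The guaranteed progress of one iteration is read as a penalty function. Compactness bounds this function from below by an affine function of the squared distance to the solution set, and the theorem then follows from a linear recursion. The proof needs no case distinction on monotonicity, no lemma of Maingé type, no martingale convergence theorem, and no subsequence of the iterates. It yields convergence in mean square and also covers problems with more than one solution.**

***Index Terms*—classifier ensemble, convex stochastic optimization, fixed point, mean-square convergence, penalty function, quasi-nonexpansive mapping**

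## I. Introduction

The *classifier ensemble problem* with sparsity and diversity learning [2] asks for classifier weights that minimize an expected loss under three convex constraints. Projecting onto the intersection of the constraints is expensive. Iiduka [1] therefore proposed the *stochastic fixed point optimization algorithm*, which alternates a cheap quasi-nonexpansive mapping with a stochastic gradient step [3]. It is a stochastic relative of the deterministic methods in [4], [5].

The main theorem of [1], Theorem III.2 there, states that the algorithm converges in probability if its step sizes satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=+\infty$. Two features make this delicate. The iterates may be infeasible, so their objective gap can be negative. Also, $\sum_n\lambda_n^2$ may diverge, so the noise is not a summable error. The proof in [1], the only one we know of, distinguishes whether or not the mean-square error is eventually nonincreasing. It extracts nested subsequences of the random iterates in both cases and uses a lemma of Maingé [6] in the second.

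We replace that argument by one recursion. Let $v_n$ be the expected squared distance from the $n$th iterate to the solution set. For every $\epsilon>0$, we find $c>0$ such that
$$v_{n+1}-\epsilon\le(1-c\lambda_n)(v_n-\epsilon)\tag{1}$$
for all large $n$. This gives $v_n\to0$, which is stronger than convergence in probability. The recursion follows from the usual one-step estimate (Lemma A.1) and one deterministic compactness lemma (Lemma A.2). No result of [1] is used.

Section II sets up the problem, and Section III states the convergence theorems. Section IV compares the proof with earlier arguments and credits its ingredients. Section V concludes. The proofs are in Appendices A and B.

## II. Mathematical Preliminaries

### A. Definitions and Notation

We work in $\mathbb R^N$ with inner product $\langle\cdot,\cdot\rangle$, Euclidean norm $\|\cdot\|$, and $\ell_1$ norm $\|\cdot\|_1$. We write $\mathrm{Id}$ for the identity and $\mathrm{Fix}(Q)$ for the set of fixed points of a mapping $Q$.

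Let $P_D$ be the metric projection onto a nonempty closed convex set $D$. Its standard characterization, $\langle x-P_D(x),p-P_D(x)\rangle\le0$ for $p\in D$, can be written as
$$\|P_D(x)-p\|^2\le\|x-p\|^2-\|x-P_D(x)\|^2\qquad(x\in\mathbb R^N,\ p\in D).\tag{2}$$

### B. Classifier Ensemble Problem

The setting is that of [1]. Let $S=\{(z_m,l_m)\}_{m=1}^M\subset\mathbb R^N\times\mathbb R$ be a training set, and let $\xi=(z,l)$ be a random element of $S$. The objective function and its stochastic gradient are
$$f(x):=\mathbb E\left[\tfrac12(\langle z,x\rangle-l)^2\right],\qquad \mathsf G(x,\xi):=(\langle z,x\rangle-l)z.$$
The expectation is a finite sum, so $f$ is a nonnegative convex quadratic and $\mathbb E[\mathsf G(x,\xi)]=\nabla f(x)$.

Let $[z_m]$ be the componentwise square of $z_m$. Given parameters $t_1$ and $t_2$, sparsity and diversity are imposed through the convex functions
$$h_2(x):=\|x\|_1-t_1,\qquad h_3(x):=t_2-\sum_{m=1}^M\left\{\langle[z_m],x\rangle-\langle z_m,x\rangle^2\right\}.$$
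Put $C_1:=\mathbb R_+^N$ and $C_i:=\{x:h_i(x)\le0\}$ for $i=2,3$. The feasible set $X:=C_1\cap C_2\cap C_3$ is compact. As in [1], the problem is understood to be feasible, that is, $X\neq\emptyset$.

### C. Fixed Point Problem Formulation

Let $Q_1:=P_{C_1}$. For $i=2,3$, select any subgradient $s_i(x)$ of $h_i$ at each $x$, and define the *subgradient projection*
$$Q_i(x):=\begin{cases}x-\dfrac{h_i(x)}{\|s_i(x)\|^2}\,s_i(x)&\text{if }h_i(x)>0,\\[2mm] x&\text{otherwise.}\end{cases}$$
In the first case $s_i(x)\ne0$, because $C_i\ne\emptyset$. Both selections are bounded on bounded sets, since $s_2(x)\in[-1,1]^N$ and $s_3=\nabla h_3$ is affine.

For positive weights with $\omega_1+\omega_2+\omega_3=1$ and for $\alpha\in(0,1)$, set
$$Q:=\frac12\Big[\mathrm{Id}+\sum_{i=1}^3\omega_iQ_i\Big],\qquad T:=\alpha\,\mathrm{Id}+(1-\alpha)Q.$$
The mapping $T$ is called $Q_\alpha$ in [1]. It is a convex combination of $\mathrm{Id},Q_1,Q_2,Q_3$ in which $Q_i$ has weight $w_i:=(1-\alpha)\omega_i/2>0$. We measure infeasibility by the residual
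$$r(x):=\sum_{i=1}^3w_i\|x-Q_i(x)\|^2.$$
The following standard facts are proved in Appendix A.

**Proposition II.1**

(i) *For all $x\in\mathbb R^N$ and $p\in X$, $\ \|T(x)-p\|^2\le\|x-p\|^2-r(x)$.*

(ii) *If $u_k\to u$ and $r(u_k)\to0$, then $T(u_k)\to u$ and $u\in X$.*

Every point of $X$ is fixed by $Q$. Conversely, if $Q(x)=x$, then $r(x)=0$ by (i), and so $x\in X$ by (ii). Thus $\mathrm{Fix}(Q)=X$, and the problem of [1] reads as follows.

**Problem II.1** *Find a point of*
$$X^\star:=\{x\in\mathrm{Fix}(Q):f(x)=f^\star\},\qquad\text{where } f^\star:=\min_{x\in\mathrm{Fix}(Q)}f(x).$$

The set $X^\star$ is nonempty and compact. We measure the error by the continuous function
$$V(x):=\min_{p\in X^\star}\|x-p\|^2.$$

## III. Stochastic Fixed Point Optimization Algorithm

Let $C\supset X$ be any bounded closed convex set, and let $\xi_0,\xi_1,\ldots$ be independent copies of $\xi$.

**Algorithm 1** ([1, Algorithm 1]) Given $x_0\in\mathbb R^N$ and positive numbers $(\lambda_n)_{n\ge0}$, compute
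$$x_{n+1}:=P_C\big[T(x_n)-\lambda_n\mathsf G(T(x_n),\xi_n)\big]\qquad(n\ge0).$$

Each $x_n$ takes finitely many values and is independent of $\xi_n$, and $x_n\in C$ for $n\ge1$. The set $T(C)$ is bounded by Proposition II.1(i). Hence we can fix $B>0$ such that
$$\mathbb E\big[\|\mathsf G(y,\xi)\|^2\big]\le B^2\qquad(y\in C\cup T(C)).\tag{3}$$

### A. Constant step-size rule

The first result is a by-product of the one-step estimate and is not needed for the main theorem.

**Theorem III.1** *If $\lambda_n=\lambda>0$ for all $n$, then*
$$\liminf_{n\to+\infty}\mathbb E\big[\|x_n-Q(x_n)\|^2\big]\le\frac{(2f^\star+B^2\lambda)\lambda}{2(1-\alpha)},\qquad \liminf_{n\to+\infty}\mathbb E[f(x_n)-f^\star]\le B^2\lambda.$$

This implies [1, Theorem III.1]. The second bound there has an additional term of order $\sqrt\lambda$ and assumes that $\mathbb E[\|x_n-Q(x_n)\|^2]$ converges.

### B. Diminishing step-size rule

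The following is the main theorem.

**Theorem III.2** *Assume* (S1) $\lambda_n\to0$ *and* (S2) $\sum_n\lambda_n=+\infty$. *Then Algorithm 1 satisfies*
$$\lim_{n\to+\infty}\mathbb E[V(x_n)]=0.$$
*In particular, when Problem II.1 has a unique solution $x^\star$, the sequence $(x_n)$ converges to $x^\star$ in mean square and in probability.*

**Remark III.1** The last assertion contains [1, Theorem III.2]. In [1], uniqueness is derived from strict convexity of $f$, which holds exactly when $\mathbb E[zz^\top]$ is nonsingular. For degenerate data uniqueness can fail. For example, if $S=\{((1,1),1)\}$, $t_1=1$, and $t_2=3/16$, then $X^\star=\{(a,b)\in\mathbb R_+^2:a+b=3/4\}$. The first assertion of the theorem covers such data too.

**Remark III.2** The proof is not tied to the ensemble model. It applies to any convex $f:\mathbb R^N\to\mathbb R$ with unbiased stochastic subgradients satisfying (3). It also applies to any Borel measurable, quasi-firmly nonexpansive, fixed-point closed mapping $Q$ (as defined in [1, Section II-A]) with $\emptyset\ne X:=\mathrm{Fix}(Q)\subset C$. For such $Q$, the definitions and the convexity of $\|\cdot\|^2$ give Proposition II.1 with $r(x):=(1-\alpha)\|x-Q(x)\|^2$.

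### C. Line search step-size rule

Corollary III.1 of [1] concerns steps $\lambda_n\in[\underline\lambda_n,\overline\lambda_n]$, where $\overline\lambda_n\to0$ and $\sum_n\underline\lambda_n=+\infty$. Theorem III.2 covers every deterministic choice from such ranges. If $\lambda_n$ may depend on $\xi_n$, the range condition alone is not sufficient, as the next example shows. We make no claim about the particular Armijo rule of [1].

**Example III.1** Take $N=1$, $S=\{(1,0),(1,1)\}$ with the uniform distribution, $t_1=1$, $t_2=0$, $C=[-1,1]$, and $x_0=0$. Then $X=[0,1]$ and $x^\star=1/2$. Let $b_n\in\{0,1\}$ be the label of $\xi_n$. For steps in $(0,1]$, the iteration is
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nb_n.\tag{4}$$
The sample-dependent choice $\lambda_n=(1+b_n)/(n+2)$ gives
$$\mathbb E[x_{n+1}]-\tfrac23=\Big(1-\tfrac{3}{2(n+2)}\Big)\Big(\mathbb E[x_n]-\tfrac23\Big).$$
Thus $\mathbb E[x_n]\to2/3$, and the bounded sequence $(x_n)$ cannot converge in probability to $1/2$.

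## IV. Comparisons with Existing Proofs

*The original proof.* After its one-step estimate, the proof in [1] splits into two cases, following the pattern of [5], [6]. In each case it shows that the expected residual vanishes, bounds the expected objective gap, and identifies cluster points of sample paths. In the second case this is done along Maingé's index sequence and then transferred to the whole sequence.

Lemma A.2 and recursion (1) replace all of these steps. The lemma treats feasibility and optimality together and holds at every point of $C$, feasible or not. Its lower bound is affine in $V$, so expectations pass through it directly.

*Supermartingale proofs.* The Robbins–Siegmund theorem [7] and the stochastic quasi-Fejér framework of Pischke and Powell [8] use summable errors and conclude almost sure convergence. That conclusion is false under (S1) and (S2) alone.

To see this, run (4) with step $1/k$ for $2^k$ consecutive blocks of $k$ iterations each, for $k=1,2,\ldots$. Conditions (S1) and (S2) hold. A block of length $k$ has all labels equal to $1$ with probability $2^{-k}$. By the second Borel–Cantelli lemma, almost surely infinitely many blocks are of this kind. Each of them ends with $x_n\ge1-(1-1/k)^k>0.6$, whereas $x^\star=1/2$.

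*Proofs by error bounds.* Contractive recursions for related methods are known under restricted strong convexity and regularity of the constraints; see Nedić and Necoara [9]. Allowing the slack $\epsilon$ in (1) makes both assumptions unnecessary. The price is that we obtain no rate.

*Sources of the ingredients.* Proposition II.1 collects well-known properties of subgradient projections; compare [11, Lemma 2.20] and [1, Proposition II.1]. Lemma A.1 is the standard stochastic approximation estimate [10] and corresponds to [1, Lemma A.2].

The use of compactness to obtain uniform progress is close to the treatment of quasi-shrinking mappings by Yamada and Ogura [4] and by Cegielski, Gibali, Reich, and Zalas [11, Proposition 2.11]. It is also related to moduli of regularity [12], [8]. The limiting argument in Lemma A.2 is the classical one for the quadratic penalty method [13, Section 17.1], and recursions such as (1) are standard [14]. Our contribution is to combine these ideas into the affine bound of Lemma A.2 and to derive the theorem from it.

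## V. Conclusion

For small step sizes, one iteration of the stochastic fixed point optimization algorithm contracts the expected squared distance to the solution set, up to an arbitrarily small slack. This follows from a penalty argument on a compact set. It proves the main theorem of [1] under the original step-size conditions, with convergence in mean square.

## Appendix A. Proofs of Proposition II.1 and Lemmas

*Proof of Proposition II.1:* (i) Each $Q_i(x)$ is the projection of $x$ onto a closed convex set containing $X$. This set is $C_1$ for $i=1$ and $\{y:h_i(x)+\langle s_i(x),y-x\rangle\le0\}$ for $i=2,3$. By (2),
$$\|Q_i(x)-p\|^2\le\|x-p\|^2-\|x-Q_i(x)\|^2,$$
and the same holds with $\mathrm{Id}$ in place of $Q_i$. Average these four inequalities with the weights of $T$ and use the convexity of $\|\cdot\|^2$.

(ii) Since $r(u_k)\to0$, we have $Q_i(u_k)\to u$ for each $i$. Hence $T(u_k)\to u$, and $u=\lim_kQ_1(u_k)\in C_1$. For $i=2,3$, we have $h_i(u_k)\le\|s_i(u_k)\|\,\|u_k-Q_i(u_k)\|\to0$, so $h_i(u)\le0$. □

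For $\lambda>0$ and $x\in C$, define
$$\Phi_\lambda(x):=\frac{r(x)}{\lambda}+2\big(f(T(x))-f^\star\big)-B^2\lambda.$$
This is a penalty function for Problem II.1 with penalty parameter $1/\lambda$. Write $v_n:=\mathbb E[V(x_n)]$.

**Lemma A.1** *For all $n\ge1$, $\ v_{n+1}\le v_n-\lambda_n\mathbb E[\Phi_{\lambda_n}(x_n)]$.*

*Proof:* Condition on $x_n=x\in C$. Put $y:=T(x)$, and let $p$ be a point of $X^\star$ nearest to $x$. Then
$$\begin{aligned}\mathbb E[V(x_{n+1})\mid x_n=x]&\le\mathbb E\big[\|y-\lambda_n\mathsf G(y,\xi)-p\|^2\big]\\&\le\|y-p\|^2-2\lambda_n\langle\nabla f(y),y-p\rangle+B^2\lambda_n^2\\&\le V(x)-r(x)-2\lambda_n(f(y)-f^\star)+B^2\lambda_n^2.\end{aligned}$$
The first line uses (2) with $p\in C$ and the independence of $\xi_n$ and $x_n$. The second expands the square and uses (3). The third uses Proposition II.1(i) and the convexity of $f$. The last expression equals $V(x)-\lambda_n\Phi_{\lambda_n}(x)$, so taking expectations proves the lemma. □

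**Lemma A.2** *For every $\epsilon>0$, there exist $c,\delta>0$ such that*
$$\Phi_\lambda(x)\ge c\,(V(x)-\epsilon)\qquad(x\in C,\ 0<\lambda\le\delta).$$

*Proof:* On the compact set $\{x\in X:V(x)\ge\epsilon\}$, the continuous function $f-f^\star$ is positive, hence bounded away from zero, and $V$ is bounded. On the rest of $X$, we have $f-f^\star\ge0>V-\epsilon$. We can therefore fix $c>0$ so small that
$$2(f(x)-f^\star)>c\,(V(x)-\epsilon)\qquad(x\in X).\tag{5}$$

Suppose that no $\delta$ works for this $c$. Then there are positive numbers $\mu_k\to0$ and points $u_k\in C$ with
$$\frac{r(u_k)}{\mu_k}+2\big(f(T(u_k))-f^\star\big)-B^2\mu_k<c\,(V(u_k)-\epsilon).\tag{6}$$
Since $C$ is compact, we may assume that $u_k\to u$. All terms of (6) other than the first are bounded, so $r(u_k)\to0$. Proposition II.1(ii) gives $T(u_k)\to u$ and $u\in X$. Dropping the nonnegative first term of (6) and passing to the limit yields $2(f(u)-f^\star)\le c\,(V(u)-\epsilon)$, contrary to (5). □

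## Appendix B. Proofs of Theorems III.1 and III.2

*Proof of Theorem III.1:* Summing Lemma A.1 gives $\lambda\sum_{n=1}^k\mathbb E[\Phi_\lambda(x_n)]\le v_1$ for every $k$. Hence
$$\liminf_{n\to+\infty}\mathbb E[\Phi_\lambda(x_n)]\le0.\tag{7}$$
Let $x\in C$. The convexity of $\|\cdot\|^2$ gives $r(x)\ge2(1-\alpha)\|x-Q(x)\|^2\ge\|x-T(x)\|^2$. Since $f\ge0$,
$$\lambda\Phi_\lambda(x)\ge2(1-\alpha)\|x-Q(x)\|^2-(2f^\star+B^2\lambda)\lambda,$$
and (7) gives the first bound.

Next, $\|\nabla f(x)\|\le B$ by (3), so the convexity of $f$ gives
$$2\big(f(x)-f(T(x))\big)\le2B\sqrt{r(x)}\le r(x)/\lambda+B^2\lambda.$$
Thus $\Phi_\lambda(x)\ge2(f(x)-f^\star-B^2\lambda)$, and (7) gives the second bound. □

*Proof of Theorem III.2:* Fix $\epsilon>0$, and take $c$ and $\delta$ from Lemma A.2. By (S1), there is $m\ge1$ such that $\lambda_n\le\min\{\delta,1/c\}$ for all $n\ge m$. For these $n$, Lemmas A.1 and A.2 give
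$$v_{n+1}-\epsilon\le(1-c\lambda_n)(v_n-\epsilon).$$
Since $0\le1-c\lambda_n\le e^{-c\lambda_n}$, it follows that
$$v_n\le\epsilon+v_m\exp\Big(-c\sum_{k=m}^{n-1}\lambda_k\Big)\qquad(n>m).$$
By (S2), $\limsup_nv_n\le\epsilon$. As $\epsilon$ was arbitrary, $v_n\to0$.

If $X^\star=\{x^\star\}$, then $v_n=\mathbb E[\|x_n-x^\star\|^2]$. Markov's inequality then gives $\mathbb P[\|x_n-x^\star\|\ge\eta]\le v_n/\eta^2\to0$ for every $\eta>0$. □
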